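\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Sliding modes for all gain factors:\\ a problem harder than the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks when large gain factors, taken in arbitrary proportions, suffice to bring a system with $m$ relay controls to the intersection of its discontinuity surfaces. The question is studied for the standard model $\dot s=-M\diag(\alpha)\sign s$. It is proved that, for every sufficiently large fixed $m$, the set of integer matrices $M$ for which all positive gain vectors $\alpha$ give finite-time reaching is $\Pi^0_2$-complete. Hence no algorithmically checkable family of sufficient conditions covers all such matrices, and even an oracle for the halting problem does not decide the question. This remains true for $D$-stable matrices with positive semidefinite symmetric part. In contrast, reaching for all gains from a compact rational box always has a finite certificate. For matrices with positive semidefinite symmetric part, explicit necessary and sufficient conditions are also obtained for reaching with some gain vector and with almost all gain vectors. They show that in this class the difficulty comes from gains lying on finitely many hyperplanes. Three examples are given.
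\end{abstract}

\section{Introduction}
Relay feedback is the simplest way of forcing a dynamical system onto a prescribed surface. In \cite{Fom} a linear system is closed by the controls $u_i=-\alpha_i|x|\sign(s_i(x))$, and a numerical method is built for the differential inclusion describing the motion on the surface $s(x)=0$. That the surface attracts the trajectories is an assumption there, to be secured by the conditions of \cite{Utkin} and by large gain factors $\alpha_i$. The present paper is about this assumption. With one control, a large gain suffices as soon as one coefficient has the right sign. With several controls, the approach to the surface is governed by the system $\dot s=-M\diag(\alpha)\sign s$, in which the ratios of the gains matter, however large the gains are. For which matrices $M$ does every choice of gains work?

The known answers are sufficient conditions. Lyapunov function tests and the hierarchy of controls method, which selects suitable ratios of the gains, can be found in \cite{Utkin}; see \cite{Filippov} for the general theory. Diagonal stability of $M$ is sufficient whatever the gains are \cite{HKB}. The same question for linear feedback defines the class of $D$-stable matrices \cite{Kushel}. That class is hard to describe, but it is semialgebraic, so membership in it is decidable.

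We show that the relay question has no effective answer. For every sufficiently large fixed order, Theorem \ref{main} assigns to a Turing machine a matrix for which all gain vectors work if and only if the machine halts on every input. It follows that the property is $\Pi_2^0$-complete. So neither the property nor its failure can always be certified, by Lyapunov functions or by any other algorithmically checkable means. The matrices are $D$-stable and $M+M^\top$ is positive semidefinite, whereas positive definiteness would already be sufficient. For the semidefinite class we also give explicit criteria for the existence of suitable gains and for almost all gains to be suitable (Theorem \ref{criteria}).

Stability of a single given system is known to be undecidable for saturated linear systems \cite{BBKT}, for piecewise constant hybrid systems \cite{PV}, and for the Skorokhod problem with a given initial state \cite{GK}. Recent results of this kind concern polynomial vector fields \cite{Korda}, \cite{SLL} and switched linear systems \cite{Switched}. Higher levels of the arithmetical hierarchy occur in reachability problems with Zeno trajectories \cite{AM}. Our question is strictly harder than the corresponding question about prescribed gains. For one gain vector, or for a compact box of them, stability is semidecidable (Theorem \ref{box}), and the problem for all gains stays undecidable even if an oracle answers every such question.

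The apparatus includes several known ideas. Hooper's theorem \cite{Hooper} was applied to stability problems in \cite{BBKT}. Stacks are coded by real numbers as in \cite{SS}, and two copies of the data are held alternately as in \cite{Branicky}. The new difficulty is that all $m$ gains vary independently, and a wrong gain must not produce a false computation. We construct a system which checks its own gains: it loses energy unless a certain clock runs exactly and the memory elements have exactly the intended gains. One gain ratio is left free and serves as an unbounded time allowance for the computation.

\section{Basic definitions and notations}
For a vector $x$ put $|x|=\sum_i|x_i|$. Let $E_m$ be the identity matrix and $\mathbf 1$ a vector of ones. For $u,v\in\R^2$ put $u\wedge v=u_1v_2-u_2v_1$. The submatrix of $M$ with rows in $K$ and columns in $L$ is $M_{KL}$. We put $\sign 0=0$, $\Sign 0=[-1,1]$, and $\Sign\sigma=\{\sign\sigma\}$ for $\sigma\ne0$. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere on the zero set of this function.

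A square matrix $M$ is called \emph{dissipative} if $M+M^\top$ is positive semidefinite. It is \emph{$D$-stable} if all eigenvalues of $M\Gamma$ have positive real parts for every positive diagonal matrix $\Gamma$.

A set belongs to the class $\Pi_2^0$ if it has the form $\{e \mid \forall l\ \exists k\ \mathcal P(e,l,k)\}$ with a decidable predicate $\mathcal P$. It is \emph{$\Pi_2^0$-complete} if, in addition, every set of this class is its preimage under a computable map. The set of Turing machines that halt on every input is $\Pi_2^0$-complete. Neither a $\Pi_2^0$-complete set nor its complement is recursively enumerable, and such a set is not decidable with an oracle for the halting problem \cite[Chapter IV]{Soare}.

\section{Statement of the problem}
Consider the closed-loop system
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad s=Cx,\qquad u_i\in-\alpha_i|x|\Sign s_i,\quad i=\overline{1,m},
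\end{equation}
with a constant \emph{gain vector} $\alpha\in(0,\infty)^m$. On the discontinuity surfaces the controls are understood as in \cite{AP}, \cite{Fom}. Put $M=CB$. For large gains the term $CAx$ in the equation for $s$ is small compared with the amplitude of the controls. Omitting it and passing to the time $\int|x|\,dt$, we obtain the standard model of the reaching phase
\begin{equation}\label{relay}
\dot s=-Mw,\qquad w_i\in\alpha_i\Sign s_i,\quad i=\overline{1,m}.
\end{equation}
For $A=0$ this reduction is exact (see Corollary \ref{closed}).

A solution of (\ref{relay}) consists of a Lipschitz function $s$ and a measurable function $w$ on $[0,\infty)$ satisfying (\ref{relay}) almost everywhere. These are the Filippov solutions, and they exist for every initial point \cite{Filippov}. If $s(t)$ is a solution for $\alpha$, then
\begin{equation}\label{scale}
\rho\, s(\lambda t/\rho)\ \text{ is a solution for }\lambda\alpha\qquad(\lambda,\rho>0).
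\end{equation}

Call $\alpha$ \emph{reaching} for $M$ if there is a number $T$ such that every solution of (\ref{relay}) vanishes for $t\ge T|s(0)|$. By (\ref{scale}) this depends only on the ratios of the gains. In particular, all vectors with sufficiently large components are reaching if and only if all gain vectors are reaching. Denote by $\mathcal A_m$ the set of integer $m\times m$ matrices with this property.

Our main problem is to determine how hard it is to recognize the matrices from $\mathcal A_m$. We also ask when some gain vector is reaching, and when almost all of them are.

\section{Reduction to lossless motions}
A sequence of solutions of (\ref{relay}) with bounded initial points has a subsequence along which $s$ converges locally uniformly and $w$ converges weakly$^*$. The limit is a solution. Indeed, on a compact interval where the limit $s_i$ has no zeros, the functions $w_i$ are eventually equal to $\alpha_i\sign s_i$.

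\begin{lmm}\label{half}
The vector $\alpha$ is not reaching if and only if there is a solution with $|s(0)|=1$ and $|s(t)|\ge1/2$ for all $t\ge0$.
\end{lmm}
\begin{proof}
Such a solution clearly excludes reaching. Suppose there is none. By compactness there is $T_0$ such that every solution with $|s(0)|=1$ attains the norm $1/2$ by the time $T_0$. Iterating and using (\ref{scale}), we see that every solution has a zero in $[t,t+2T_0|s(t)|]$ for every $t$.

Suppose $s(t_0)=0$ and $s\ne0$ on $(t_0,t_1]$. Letting $t\downarrow t_0$, we find a zero in $(t_0,t_1]$, a contradiction. So a solution cannot leave the origin, and $\alpha$ is reaching.
\end{proof}

Let $M$ be rational and let $\mathcal B=\prod_i[\underline a_i,\overline a_i]$ have positive rational endpoints. Take a rational bound $L$ for $|Mw|$ on the set $|w_i|\le\overline a_i$, $i=\overline{1,m}$. For an integer $k\ge1$ consider the following system $\mathcal S_k(\mathcal B)$ in the unknowns $\alpha\in\mathcal B$ and $s^j,w^j\in\R^m$:
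\begin{gather*}
|s^0|=1,\qquad |s^j|\ge\tfrac12,\qquad s^{j+1}=s^j-\tfrac1kMw^j,\qquad |w^j_i|\le\alpha_i,\\
w_i^j=\alpha_i\sign s_i^j\ \text{ if }\ |s_i^j|>L/k\qquad(i=\overline{1,m},\ j=\overline{0,k^2}).
\end{gather*}
It is a Boolean combination of rational linear inequalities, so its solvability is decidable.

\begin{thrm}\label{box}
All vectors of $\mathcal B$ are reaching if and only if $\mathcal S_k(\mathcal B)$ is unsolvable for some $k$. Consequently, $\mathcal A_m$ belongs to the class $\Pi_2^0$.
\end{thrm}
\begin{proof}
Let $\alpha\in\mathcal B$ be non-reaching, and take the solution from Lemma \ref{half}. Its values $s^j=s(j/k)$ and the means $w^j$ of $w$ over $[j/k,(j+1)/k]$ satisfy $\mathcal S_k(\mathcal B)$ for every $k$.

Conversely, let all the systems be solvable. Interpolate $s^j$ linearly and $w^j$ by step functions. Pass to a subsequence along which these functions converge as above and the gain vectors converge too. The argument preceding Lemma \ref{half} shows that the limit solves (\ref{relay}) for the limit gain vector. It has $|s(0)|=1$ and $|s|\ge1/2$.

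Finally, $M\in\mathcal A_m$ if and only if for every $l$ there is $k$ such that $\mathcal S_k([1,l]^m)$ is unsolvable.
\end{proof}

Along every solution of (\ref{relay}) one has, almost everywhere,
\begin{equation}\label{energy}
\frac d{dt}\sum_i\alpha_i|s_i|=w^\top\dot s=-w^\top Mw.
\end{equation}
Call a solution \emph{lossless} if $w^\top Mw=0$ almost everywhere. By (\ref{energy}), a nonzero lossless solution is bounded and never vanishes. The next lemma is a form of LaSalle's principle.

\begin{lmm}\label{lasalle}
Let $M$ be dissipative. Then $\alpha$ is not reaching if and only if there is a nonzero lossless solution.
\end{lmm}
\begin{proof}
Only necessity needs a proof. Along the solution from Lemma \ref{half} the sum $\sum\alpha_i|s_i|$ decreases to a positive limit. A subsequence of the shifts $s(\cdot+k)$ converges to a solution on which this sum is constant and positive. By (\ref{energy}) that solution is lossless.
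\end{proof}

\section{Conditions for some and for almost all gain factors}
If $M$ is singular, no gain vector is reaching. Indeed, scale a nonzero vector $w\in\ker M$ so that $|w_i|\le\alpha_i$ for all $i$, with equality for some $i=i_0$. Then the point with $s_{i_0}=\sign w_{i_0}$ and the other coordinates zero is an equilibrium.

Say that $M$ has a \emph{skew-symmetric summand} if, for some nonempty index set $K$, the matrix $M_{KK}$ is skew-symmetric and $M_{ij}=M_{ji}=0$ for $i\in K$, $j\notin K$.

\begin{thrm}\label{criteria}
Let $M$ be dissipative and nonsingular, and let $N=M^{-1}$.

{\rm 1)} If there are no indices $i,j$ with $N_{ii}=N_{jj}=0\ne N_{ij}$, then all gain vectors outside finitely many hyperplanes are reaching. If there are such indices, then the set of non-reaching vectors has interior points.

{\rm 2)} A reaching vector exists if and only if $M$ has no skew-symmetric summand.
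\end{thrm}
\begin{proof}
The matrix $N+N^\top=N(M+M^\top)N^\top$ is positive semidefinite. Put $K_0=\{i\mid N_{ii}=0\}$. Then $N_{ij}=-N_{ji}$ whenever $i\in K_0$. For a nonempty index set $K$ the set
$$L_K=\{N_{KK}v\mid v\in\R^K,\ v^\top N_{KK}v=0\}$$
is a subspace. It equals $\R^K$ only if $N_{KK}$ is nonsingular and skew-symmetric. Call $\alpha$ \emph{resonant} if $(\sigma_i\alpha_i)_{i\in K}\in L_K$ for some signs $\sigma_i=\pm1$ and some $K$ with $L_K\ne\R^K$. The resonant vectors lie on finitely many hyperplanes through the origin.

Let $\alpha$ be neither resonant nor reaching, and take a nonzero lossless solution. At almost every moment $\dot s$ vanishes outside the support $K\neq\emptyset$ of $s$, and one has $w=-N\dot s$ and $\dot s^\top N\dot s=0$. Hence $w_K=(\alpha_i\sign s_i)_{i\in K}$ belongs to $L_K$. Therefore
\begin{equation}\label{support}
K\subset K_0,\qquad \det N_{KK}\ne0,\qquad w_j=N_{jK}N_{KK}^{-1}w_K\ \text{ for all }j.
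\end{equation}

1) If $N_{K_0K_0}=0$ or $K_0=\emptyset$, then (\ref{support}) is impossible. This proves the first assertion. Now let $N_{ij}\ne0$ for some $i,j\in K_0$. The planar relay system $\dot s_i=w_j/N_{ij}$, $\dot s_j=-w_i/N_{ij}$ has nonzero periodic solutions. Put the other coordinates of $s$ equal to zero and $w=-N\dot s$. This is a solution of (\ref{relay}) whenever
$$|N_{ij}|\alpha_l>|N_{li}|\alpha_j+|N_{lj}|\alpha_i\quad\text{for all } l\ne i,j,$$
and these inequalities define a nonempty open set.

2) A solution of the subsystem corresponding to a skew-symmetric summand, extended by zero, is lossless. So the condition is necessary.

Suppose that there is no such summand. Join $i$ and $j$ by an edge if $N_{ij}\ne0$ or $N_{ji}\ne0$. A connected component contained in $K_0$ would give a skew-symmetric summand of $N$, and hence of $M$. So every index is at a finite distance from the complement of $K_0$. Renumber the indices so that this distance is nondecreasing. As in the hierarchy of controls method, take widely separated gains $\alpha_i=\Lambda^i$.

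For large $\Lambda$ this vector is not resonant. Suppose that it is not reaching, and take $K$ from (\ref{support}). The index $k=\min K$ has a neighbor $j<k$, and $N_{jk}=-N_{kj}\ne0$. Thus $w_j$ is the value at $(\Lambda^i)_{i\in K}$ of a nonzero linear form, taken from a finite list independent of $\Lambda$. For large $\Lambda$ we get $|w_j|>\Lambda^{k-1}\ge\alpha_j$, a contradiction.
\end{proof}

\begin{rmrk}
Multiplying $M$ on the left by a positive diagonal matrix only rescales the coordinates $s_i$. So Theorem \ref{criteria} applies to every matrix that can be made dissipative in this way.
\end{rmrk}

\section{Constructing a system that checks its own gain factors}
We now turn to the gains that Theorem \ref{criteria} leaves out. The following lemma allows us to prescribe the lossless solutions.

\begin{lmm}\label{realize}
Let $(f_n,g_n)$, $n=\overline{1,m}$, be pairs of rational linear forms in a vector $y$ such that $\sum_n f_n(y)g_n(y)\equiv0$. Suppose that for each coordinate $y_l$ the list contains the pair $(y_l,0)$ and a distinguished pair with $g_n=y_l$. Then one can compute a rational dissipative $D$-stable matrix $M$ with the following property. For every $\alpha$, the lossless solutions of {\rm(\ref{relay})} are exactly the functions
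\begin{equation}\label{model}
s_n=g_n(y(t))+o_n,\quad w_n=\frac d{dt}f_n(y(t))\qquad\text{with}\quad w_n\in\alpha_n\Sign s_n\ \text{ a.e.}
\end{equation}
Here $y(t)$ is bounded and Lipschitz, and the $o_n$ are constants which vanish for the distinguished pairs.
\end{lmm}
\begin{proof}
Let $F$ and $G$ be the matrices with rows $f_n$ and $g_n$. Both are injective, and $F^\top G$ is skew-symmetric. Put $F^+=(F^\top F)^{-1}F^\top$, $\Pi=E_m-FF^+$ and
$$M=\Pi-(F^+)^\top(F^\top G)F^+-\Pi GF^++(\Pi GF^+)^\top.$$
Here $\Pi$ is the orthogonal projector whose kernel is the range of $F$. We have $M+M^\top=2\Pi$ and $MF=-G$. So a solution is lossless exactly when $w=Fv(t)$ for some $v(t)$, and then $\dot s=Gv$. Taking the distinguished components of $s$ as $y$, we get $v=\dot y$, which gives (\ref{model}). Conversely, (\ref{model}) is a lossless solution.

Let $\Gamma$ be positive diagonal, $M\Gamma s=\lambda s$ with complex $s\neq0$, and $w=\Gamma s$. Then $(\operatorname{Re}\lambda)\,s^*\Gamma s=w^*\Pi w\ge0$. If $\operatorname{Re}\lambda=0$, then $w=Fv$ and $\lambda Fv=-\Gamma Gv$. The rows of the pairs $(y_l,0)$ give $\lambda v=0$. Hence $Gv=0$, so $v=0$ and $s=0$, a contradiction. Thus $M$ is $D$-stable.
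\end{proof}

A \emph{polyhedral relation} is a union $R=R_1\cup\dots\cup R_{k_0}$ of nonempty rational convex polytopes in $[0,1]^d\times[0,1]^d\times[0,1]$. Its points are written as $(\xi,\xi',\delta)$. Let $V_k$ be the vertex set of $R_k$, and let $V$ be the disjoint union of these sets. Put
$$\Delta(R)=\big\{\delta\in(0,1]\ \big|\ \text{there are }\xi_0,\xi_1,\dots\text{ with }(\xi_j,\xi_{j+1},\delta)\in R\text{ for all }j\ge0\big\}.$$

\begin{thrm}\label{simul}
From a polyhedral relation $R$ one can compute a rational dissipative $D$-stable matrix $M$ of order $12|V|+12d+8k_0+13$ such that
$$\big\{\alpha_1/\alpha_2\ \big|\ \alpha\text{ is a non-reaching gain vector for }M\big\}=\Delta(R).$$
\end{thrm}

\begin{proof}
\emph{Step 1. The linear forms.} Consider the points
$$v_0=(5,0),\ v_1=(6,3),\ v_2=(5,5),\ v_3=(3,6),\ v_4=(0,5),\ v_5=(-3,3),$$
and extend the sequence by $v_{i+6}=-v_i$. These are the vertices of a convex $12$-gon, listed counterclockwise. They satisfy
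$$v_i\wedge v_{i+1}=15,\qquad v_{i-1}-2v_i+v_{i+1}=-2\mu_iv_i,$$
where $\mu_i=1/10$ for even $i$ and $\mu_i=1/6$ for odd $i$. Define six affine maps of the point $(\xi,\xi',\delta)$:
\begin{align*}
\eta_0&=(\xi',-\xi,-\delta),&\eta_1&=(\xi',0,0),&\eta_2&=(\xi',\mathbf 1,\delta),\\
\eta_3&=(\xi',\xi',\delta),&\eta_4&=(0,\xi',\delta),&\eta_5&=(-\mathbf 1,\xi',\delta).
\end{align*}

The vector $y$ has coordinates $y_{i\nu}$, where $i=\overline{0,5}$ and $\nu\in V$. Below, sums over $i$ run from $0$ to $5$. Introduce the linear functions
\begin{gather*}
Y_i=\sum_{\nu\in V}y_{i\nu},\qquad p=\sum_iY_iv_i,\qquad (z,\tilde z,r)=\sum_{i,\nu}y_{i\nu}\,\eta_i(\nu)\in\R^d\times\R^d\times\R,\\
a_k=\sum_{\nu\in V_k}y_{0\nu},\qquad \tilde a_k=Y_0-a_k,\qquad b_k=\sum_{\nu\in V_k}y_{1\nu},\qquad\tilde b_k=Y_1-b_k.
\end{gather*}
Put $Y_{i+6}=-Y_i$ for all integers $i$, and define the forms $q_i$ and $H_i$ by
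\begin{equation}\label{q}
q_{i-1}-2q_i+q_{i+1}=2Y_i,\qquad q_{i+6}=-q_i,\qquad H_i=\tfrac12(q_{i-1}-q_{i+1}).
\end{equation}
The equations for $q_i$ are uniquely solvable, because an affine antiperiodic sequence is zero. Summation by parts and the equality $4H_iY_i=(q_{i-1}-q_i)^2-(q_i-q_{i+1})^2$ give
\begin{equation}\label{ident}
p=-\sum_i\mu_iq_iv_i,\qquad\sum_iH_iY_i=0.
\end{equation}

The list of pairs $(f,g)$ consists of five groups.
\begin{itemize}
\item[(A)] For $i=\overline{0,5}$ and $\nu\in V$: the distinguished pair $(\frac1{15}v_i\wedge p,\ y_{i\nu})$ and the pair $(y_{i\nu},0)$.
\item[(B)] For $i=\overline{0,5}$: the pair $(q_i,\ \mu_i\,v_i\wedge p)$.
\item[(C)] For $\kappa=\overline{1,d}$ and $i=\overline{0,5}$: the two pairs $(H_i\pm\varphi_{i\kappa},\ Y_i)$. Here $\varphi_{i\kappa}=z_\kappa$ for $i=1,2$, $\ \varphi_{i\kappa}=\tilde z_\kappa$ for $i=4,5$, and $\varphi_{i\kappa}=0$ for $i=0,3$.
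\item[(D)] For $k=\overline{1,k_0}$: the pairs
$$(H_0-\tilde b_k,\,a_k),\quad(H_0-b_k,\,\tilde a_k),\quad(H_1+\tilde a_k,\,b_k),\quad(H_1+a_k,\,\tilde b_k),$$
together with a copy of each pair $(H_i,Y_i)$, $i=\overline{2,5}$.
\item[(E)] The pairs $(r,Y_1)$, $(2H_1-r,\,Y_1)$, and $(H_i,2Y_i)$ for $i=0,2,3,4,5$.
\end{itemize}
Groups (A) and (B) form the clock, (C) holds the data, (D) selects one polytope $R_k$, and (E) reads the number $\delta$.

The sum of the products $fg$ vanishes in each group. In (A) and (B) it is a multiple of $p\wedge p$, and in (C), (D), (E) it is a multiple of $\sum H_iY_i$; see (\ref{ident}). Give number $1$ to the pair $(r,Y_1)$ and number $2$ to the pair of (B) with $i=0$. Let $M$ be the matrix from Lemma \ref{realize}. By Lemma \ref{lasalle}, $\alpha$ is not reaching exactly when (\ref{model}) has a solution with $s\not\equiv0$.

We shall use the following \emph{standard clock motion}: for each integer $l\ge0$ and $t\in[l,l+1]$,
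\begin{equation}\label{clock}
Y_l=l+1-t,\qquad Y_{l+1}=t-l,\qquad Y_{l+2}=\dots=Y_{l+5}=0.
\end{equation}
For this motion (\ref{q}) gives, on the interval $(l,l+1)$,
\begin{equation}\label{signals}
\dot q_{l-5}=\dots=\dot q_l=1,\qquad \dot H_i=\sign Y_i\quad\text{for all }i.
\end{equation}

\emph{Step 2. Every $\delta\in\Delta(R)$ comes from a non-reaching vector.} Write $(\xi_j,\xi_{j+1},\delta)$ as a convex combination $\sum_\nu\lambda_{j\nu}\nu$ supported in a single set $V_k$. At the moment $t=6j+i$, $i=\overline{0,5}$, put $y_{i\nu}=(-1)^j\lambda_{j\nu}$ and let the other coordinates of $y$ vanish. Interpolate linearly between integer moments. Then (\ref{clock}) holds. Give the first two pairs of (E) the gains $\delta$ and $2-\delta$, and all other pairs the gain $1$. Take all $o_n=0$. We check (\ref{model}) group by group.

(A) On $(l,l+1)$ we have $\dot p=v_{l+1}-v_l$. Convexity of the $12$-gon gives $|v_i\wedge\dot p|\le15$, and $v_l\wedge\dot p=v_{l+1}\wedge\dot p=15$. A nonzero $y_{i\nu}$ has the sign of $Y_i$. Also $|\dot y_{i\nu}|\le1$.

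(B) On $(l,l+1)$ we have $v_i\wedge p>0$ for $l-5\le i\le l$, in agreement with (\ref{signals}).

(C) The function $z$ is constant on $[6j,6j+3]$, and $\tilde z$ is constant on $[6j+3,6j+6]$. So $\dot\varphi_{i\kappa}=0$ wherever $Y_i\ne0$. Elsewhere $\dot H_i=0$, and $|\dot\varphi_{i\kappa}|\le1$ by the formulas for $\eta_0,\dots,\eta_5$.

(D) On $(6j-1,6j+2)$ the quadruple $(a_k,b_k,\tilde a_k,\tilde b_k)$ equals $(Y_0,Y_1,0,0)$ or $(0,0,Y_0,Y_1)$. In both cases the four displayed pairs become, in some order,
$$(H_0,Y_0),\quad (H_1,Y_1),\quad (H_0-Y_1,0),\quad (H_1+Y_0,0).$$
The derivatives of $H_0-Y_1$ and $H_1+Y_0$ equal $(-1)^j$, $0$, $(-1)^j$ on the three unit intervals. On $(6j+2,6j+5)$ these four pairs have $s_n=w_n=0$. The remaining pairs satisfy (\ref{model}) by (\ref{signals}).

(E) Here $\dot r=\delta\sign Y_1$, and (\ref{signals}) applies again.

Thus $\alpha$ is not reaching, and $\alpha_1/\alpha_2=\delta$.

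In the remaining steps $\alpha$ is an arbitrary gain vector for which (\ref{model}) has a nonzero solution. We must prove that $\alpha_1/\alpha_2\in\Delta(R)$. Since $y$ is bounded, every integral $\int_0^tw_n$ is bounded. Since $|w_n|\le\alpha_n$, this implies the following property.
\begin{itemize}
\item[($*$)] No component $s_n$ is positive throughout, or negative throughout, a periodic set of times that occupies more than half of each period.
\end{itemize}

\emph{Step 3. The point $p$ runs around a symmetric polygon.} Let $\beta_i=\beta_{i+6}$ be $15$ times the least gain among the distinguished pairs with index $i$. These pairs have the same form $f$. So, almost everywhere,
\begin{equation}\label{token}
|v_i\wedge\dot p|\le\beta_i,\qquad v_i\wedge\dot p=\beta_i\sign y_{i\nu}\ \text{ if }y_{i\nu}\ne0.
\end{equation}
In particular, the nonzero coordinates $y_{i\nu}$ with the same $i$ have the same sign. By continuity this holds at all times, and $|Y_i|=\sum_\nu|y_{i\nu}|$.

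Put $\mathcal E=\sum_i\beta_i|Y_i|$. From (\ref{token}) we obtain
$$p\wedge\dot p=\mathcal E,\qquad\dot{\mathcal E}=\sum_i\dot Y_i\,(v_i\wedge\dot p)=\dot p\wedge\dot p=0.$$
If $\mathcal E=0$, then $y\equiv0$, so $w\equiv0$ and hence $s\equiv0$. Therefore $\mathcal E$ is a positive constant.

Let $P$ be the convex hull of the twelve points $v_i/\beta_i$. Then $p/\mathcal E\in P$. The linear function $u\mapsto u\wedge\dot p$ is at most $1$ on $P$. It equals $1$ at $p/\mathcal E$ and at each point $v_i/\beta_i$ with $Y_i>0$. Hence $p$ runs counterclockwise around the boundary of $\mathcal EP$ with constant areal velocity. Since $P=-P$, there is $\tau>0$ with $p(t+\tau)=-p(t)$. While $p/\mathcal E$ is inside a side of $P$, the supporting linear function is unique. So $\dot p$ is constant there, and $Y_i>0$ only if $v_i/\beta_i$ lies on that side.

\emph{Step 4. The clock motion is standard.} For a pair of (B) the function $g=\mu_i\,v_i\wedge p$ is continuous and satisfies $g(t+\tau)=-g(t)$. If its constant $o_n$ were positive, the set $\{g>-o_n\}$ would occupy more than half of each period, contrary to ($*$). A negative constant is excluded in the same way. Hence
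$$\dot q_i=\gamma_i\sign(v_i\wedge p),$$
where $\gamma_i=\gamma_{i+6}$ are the gains of (B).

By (\ref{ident}), the velocity $\dot p$ has a nonzero jump whenever $p$ crosses the ray through one of the points $v_l$. So all twelve points $v_l/\beta_l$ are vertices of $P$. While $p$ is strictly between the rays through $v_l$ and $v_{l+1}$, we therefore have
$$Y_{l-4}=\dots=Y_{l-1}=0,\qquad \dot q_i=\gamma_i\quad(l-5\le i\le l).$$
Now (\ref{q}) gives $\gamma_{l-2}-2\gamma_{l-1}+\gamma_l=0$ for every $l$. An affine periodic sequence is constant, so all $\gamma_i$ equal $\alpha_2$.

By (\ref{scale}) we may assume that $\alpha_2=1$. Then (\ref{q}) gives $\dot Y_l=-1$ and $\dot Y_{l+1}=1$ between the two rays. The sum $Y_l+Y_{l+1}$ is a positive constant there, and by continuity it is the same for all $l$. Use (\ref{scale}) to make it equal to $1$, and restart time at a moment when $p=v_0$. Then (\ref{clock}) and (\ref{signals}) hold.

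At $t=6j+i$ the numbers $(-1)^jy_{i\nu}$ form a probability vector, and the other coordinates of $y$ vanish. Thus
\begin{equation}\label{nodes}
(z,\tilde z,r)(6j+i)=(-1)^j\eta_i(\pi_{ji}),\qquad \pi_{ji}=\sum_\nu(-1)^jy_{i\nu}(6j+i)\,\nu .
\end{equation}
Each form $g$ in (C), (D), (E) vanishes during at least two thirds of every period. By ($*$), the constants $o_n$ of these groups are zero.

\emph{Step 5. The data are held exactly.} Take the two pairs $(H_i\pm z_\kappa,Y_i)$ with $i\in\{1,2\}$, and denote their gains by $\alpha^\pm$. On $(4,5)$ we have $\dot H_i=0$, while by (\ref{nodes}) the function $z_\kappa$ goes from $0$ to $-1$. Hence $\alpha^\pm\ge1$. On the set where $Y_i>0$ we have $1\pm\dot z_\kappa=\alpha^\pm$, so $\alpha^++\alpha^-=2$. Therefore $\alpha^\pm=1$, and $\dot z_\kappa=0$ almost everywhere on the set $\{Y_i\ne0\}$.

It follows that $z$ is constant on each interval $[6j,6j+3]$. The same argument with the interval $(1,2)$ in place of $(4,5)$ shows that $\tilde z$ is constant on $[6j+3,6j+6]$. By (\ref{nodes}), $z=\tilde z$ at $t=6j+3$. Thus
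\begin{equation}\label{hold}
\tilde z(6j+6)=z(6j).
\end{equation}

\emph{Step 6. A single polytope is selected.} For the first two pairs of (D), the sum of the components $w_n$ is $2\dot H_0-\dot Y_1$. It equals $-2$ on $(5,6)$, so the sum of the two gains is at least $2$. On $(6j,6j+1)$ its absolute value is $1$.

Suppose that $(-1)^ja_k$ and $(-1)^j\tilde a_k$ are both positive at $t=6j$. Then, just after this moment, the same absolute value equals the sum of the two gains, a contradiction. So the probability vector $(-1)^jy_{0\nu}(6j)$ gives weight $0$ or $1$ to each $V_k$. Consequently, $\pi_{j0}\in R$.

\emph{Step 7. The infinite orbit.} Write $\pi_{j0}=(\xi_j,\xi_j',\delta_j)$. From (\ref{nodes}) and (\ref{hold}) we get $\xi_{j+1}=\xi_j'$. The pair $(r,Y_1)$ gives $\dot r=(-1)^j\alpha_1$ on $(6j,6j+1)$. By (\ref{nodes}), $r$ goes from $-(-1)^j\delta_j$ to $0$ on this interval. Hence $\delta_j=\alpha_1$ for all $j$. Since $\alpha_2=1$ and $\alpha_1>0$, we obtain $\alpha_1/\alpha_2\in\Delta(R)$.
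\end{proof}

\section{On the problem for all gain factors}
A Turing machine is \emph{immortal} if it runs forever from some configuration, that is, from some state and some two-sided infinite tape with arbitrary contents. We use the following theorem of Hooper \cite{Hooper} (see also \cite{KO}). \emph{There is an algorithm which, given a Turing machine and an input, constructs a Turing machine that is immortal if and only if the given machine does not halt on this input.}

\begin{lmm}\label{machine}
From a Turing machine $Q$ one can compute a polyhedral relation $R$ such that $\Delta(R)=\emptyset$ if and only if $Q$ halts on every input. The numbers $d$, $k_0$ and $|V|$ do not depend on $Q$.
\end{lmm}
\begin{proof}
Let $\mathcal H_{e,n}$ be Hooper's machine for the machine with number $e$ and the input $n$.

We first describe one fixed deterministic machine $U$ with finitely many control states and stacks. A stack contains a finite or infinite binary word. A move pushes a bit, pops and reads the top bit, or finds a stack empty. There are two input stacks, two tape stacks and several work stacks. The tape stacks store a configuration of $\mathcal H_{e,n}$. One holds the left half of the tape, and the other holds the state followed by the right half. States and symbols are written as binary blocks of a fixed length depending on $e$ and $n$.

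A \emph{round} of $U$ begins in the control state ``start'' with empty work stacks. The machine empties the input stacks and thereby finds their lengths $e$ and $n$. It computes the table of $\mathcal H_{e,n}$, performs one step of $\mathcal H_{e,n}$ on the tape stacks, and enters the state ``end''. If $\mathcal H_{e,n}$ has no next step, or a required block is missing or is not a code, then $U$ stops in another state. A round reads only a bounded number of blocks. So its number of moves is at most some $T(e,n)$, independent of the tape stacks.

Code a word $\omega$ by the number $\langle\omega\rangle=\sum_j(2\omega_j+1)4^{-j}\in[0,1]$. On a register $\sigma\in[0,1]$ the moves are described as follows:
\begin{itemize}
\item pushing a bit $b$ is the relation $4\sigma'=\sigma+2b+1$;
\item popping $b$ is the relation $\sigma'=4\sigma-2b-1\in[0,1]$;
\item finding the stack empty is the relation $\sigma'=\sigma=0$.
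\end{itemize}
Conversely, assign to any $\sigma\in[0,1]$ the word $\omega(\sigma)$ obtained by popping for as long as possible. It is well defined because the intervals $[\frac14,\frac12]$ and $[\frac34,1]$ are disjoint. We have $\omega(\langle\omega\rangle)=\omega$, and each of the three relations induces the corresponding move on the words $\omega(\sigma)$.

Now let $e$ be the number of $Q$. The vector $\xi\in[0,1]^d$ consists of a rational code of the control state, the stack registers, a register $\theta$ and a timer $\tau$. Each move of $U$ gives one polytope. It is defined by the relation of this move, by the old and new control states, by the equalities $\tau'=\tau+\delta$ and $\theta'=\theta$, and by keeping the other registers unchanged.

One more polytope describes a \emph{restart}. It leads from ``end'' to ``start'' and sets the timer and the work registers to zero. It sets the input registers to $\langle1^e\rangle$ and $\theta$, and it keeps $\theta$ and the tape registers. Only this polytope depends on $e$, and changing $e$ translates it. Let $R$ be the union of all these polytopes.

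Let $\delta\in\Delta(R)$. Since $\delta>0$ and $\tau\le1$, an infinite orbit contains infinitely many restarts. After the first one it consists of complete rounds. So $\omega(\theta)$ has a finite length $n$, the same in all rounds, and the rounds perform infinitely many consecutive steps of $\mathcal H_{e,n}$. Filling the tape cells that are never read with arbitrary symbols, we see that $\mathcal H_{e,n}$ is immortal. Thus $Q$ does not halt on $n$.

Conversely, let $Q$ not halt on $n$. Load a configuration from which $\mathcal H_{e,n}$ runs forever, and take $\theta=\langle1^n\rangle$ and $\delta=1/T(e,n)$. This gives an infinite orbit.
\end{proof}

\begin{thrm}\label{main}
There is a number $m_0$ with the following property. For every $m\ge m_0$ one can compute from a Turing machine $Q$ an integer dissipative $D$-stable $m\times m$ matrix $M$ such that all gain vectors are reaching for $M$ if and only if $Q$ halts on every input. In particular, $\mathcal A_m$ is $\Pi_2^0$-complete for every $m\ge m_0$.
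\end{thrm}
\begin{proof}
Apply Theorem \ref{simul} to the relation from Lemma \ref{machine}. The order $m_0$ of the resulting matrix does not depend on $Q$. All gain vectors are reaching exactly when $\Delta(R)=\emptyset$, that is, when $Q$ halts on every input.

Take the direct sum of this matrix with $E_{m-m_0}$ and multiply by a common positive denominator. This preserves dissipativity and $D$-stability, and it does not change whether all gain vectors are reaching. Finally, $\mathcal A_m$ belongs to $\Pi_2^0$ by Theorem \ref{box}.
\end{proof}

\begin{crllr}\label{nocert}
Let $m\ge m_0$.

{\rm 1)} Suppose an algorithm accepts only matrices from $\mathcal A_m$; on other inputs it may run forever. Then it fails to accept some dissipative $D$-stable matrix from $\mathcal A_m$. The same holds for the complement of $\mathcal A_m$.

{\rm 2)} Membership in $\mathcal A_m$ is undecidable even with an oracle that tells, for any rational matrix and any compact rational box of gain vectors, whether all vectors of the box are reaching.
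\end{crllr}
\begin{proof}
If 1) were false, the set of machines that halt on every input, or its complement, would be recursively enumerable. By Theorem \ref{box}, the oracle in 2) is computable from the halting problem.
\end{proof}

Now return to system (\ref{plant}).

\begin{crllr}\label{closed}
Let $x\in\R^{m+1}$, $A=0$, $B=(E_m,0)^\top$ and $C=(M,0)$, where $M$ is a nonsingular integer matrix. Consider the property: there is $\underline a$ such that $Cx(t)\to0$ for every solution of {\rm(\ref{plant})} whenever all $\alpha_i\ge\underline a$. This property holds if and only if $M\in\mathcal A_m$. So it is $\Pi_2^0$-complete for $m\ge m_0$.
\end{crllr}
\begin{proof}
Since $|\dot x|\le c|x|$ for some $c$, a nonzero solution never vanishes. In the time $\tau=\int_0^t|x|$ the function $s=Cx$ satisfies (\ref{relay}). Let $\alpha$ be reaching. If $\tau\to\infty$, then $s$ eventually vanishes. Otherwise $x$ and $\dot x$ are integrable, so $x\to0$.

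Let $\alpha$ be non-reaching. Take $s(\tau)$ from Lemma \ref{half} and put $X(\tau)=(M^{-1}s(\tau),0)$. The equation $\dot\tau=|X(\tau)|$, $\tau(0)=0$, has a global solution, because $X$ is Lipschitz. Then $x(t)=X(\tau(t))$ solves (\ref{plant}), and $|Cx|\ge1/2$. The same applies to every positive multiple of $\alpha$.
\end{proof}

\begin{rmrk}
We have not estimated $m_0$. By Step 4 in the proof of Theorem \ref{simul}, the non-reaching vectors of the constructed matrices lie in a hyperplane. Theorem \ref{criteria} shows that for dissipative matrices any undecidability must come from such exceptional gains. For matrices that cannot be made dissipative by diagonal scaling, the questions about some gain vector and about almost all gain vectors are not settled here.
\end{rmrk}

\section{Examples}
The first two examples show that $D$-stability is neither sufficient nor necessary for all gain vectors to be reaching. The third is a small instance of Theorem \ref{simul}.

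\begin{xmpl}
Let
$$M=\begin{pmatrix}1&1&-1\\-1&0&0\\-1&0&1\end{pmatrix},\qquad w^\top Mw=(w_1-w_3)^2.$$
For $\Gamma=\diag(\gamma)$ with positive $\gamma_i$, the polynomial
$$\det(\lambda E_3+M\Gamma)=\lambda^3+(\gamma_1+\gamma_3)\lambda^2+\gamma_1\gamma_2\lambda+\gamma_1\gamma_2\gamma_3$$
is Hurwitz, so $M$ is $D$-stable. The lossless solutions satisfy $\dot s_1=-w_2$, $\dot s_2=w_1$, $\dot s_3=0$ and $w_3=w_1$. If $s_1\equiv s_2\equiv0$, then $w\equiv0$ and $s\equiv0$. Otherwise $|w_1|=\alpha_1$ almost everywhere, which requires $\alpha_3\ge\alpha_1$. Under this inequality one can take $s_3\equiv0$. Thus $\alpha$ is reaching if and only if $\alpha_3<\alpha_1$, so raising the third gain destroys reaching.
\end{xmpl}

\begin{xmpl}
Let $m\ge3$ and $c>0$. Consider the cycle $\dot s_i=-w_i+c\,w_{i-1}$, where $w_0=-w_m$. Its matrix has an eigenvalue with nonpositive real part as soon as $c\ge1/\cos(\pi/m)$. However, all gain vectors are reaching if and only if $c<m/(m-2)$, which is a larger threshold.

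Put $\sigma_i=s_i/\alpha_i$ and $u_i=w_i/\alpha_i$. Then $\dot\sigma_i=-u_i+k_iu_{i-1}$, where $u_0=-u_m$, $k_i>0$ and $\prod k_i=c^m$. Put $K_m=(m/(m-2))^m$ for $m\ge3$ and $K_1=K_2=\infty$. This sequence is nonincreasing. We show by induction on $m$ that every solution attains zero if $\prod k_i<K_m$; by Lemma \ref{half} this gives reaching.

The case $m=1$ is clear. If some $k_i<1$, then $\sigma_i$ vanishes after a finite time and $u_i=k_iu_{i-1}$ afterwards. This leaves a shorter cycle with the same product. Now let all $k_i\ge1$. Almost everywhere on $\{\sigma_i=0\}$ we have $u_i=k_iu_{i-1}$. So all $u_i$ equal $\pm1$ at almost every moment when $\sigma\ne0$. At least one product $u_iu_{i-1}$ is then negative, and
$$\frac d{dt}\sum_i\frac{|\sigma_i|}{k_i}=\sum_iu_iu_{i-1}-\sum_i\frac1{k_i}\le m-2-m\Big(\prod_i k_i\Big)^{-1/m}<0.$$

If $c\ge m/(m-2)$, take unit gains and start in the positive orthant. The coordinates change sign one after another, and exactly one product $u_iu_{i-1}$ is negative between switchings. So $\frac d{dt}|s|=(m-2)c-m\ge0$. The switchings cannot accumulate, since all coordinates would vanish at the accumulation moment. Hence these gains are not reaching.
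\end{xmpl}

\begin{xmpl}
Let $d=1$, $R_1=\{\xi'=\xi+\delta\}$ and $R_2=\{\xi=1,\ \xi'=0\}$, both taken in the unit cube. For $\delta>0$ an infinite orbit uses $R_2$ infinitely often, so $1/\delta$ is an integer. Conversely, each such $\delta$ has a periodic orbit. Here $|V|=5$ and $k_0=2$. Theorem \ref{simul} gives a dissipative $D$-stable matrix of order $101$ with the following property: the gains $\alpha_1,\alpha_2$ can be completed to a non-reaching vector if and only if $\alpha_2/\alpha_1$ is an integer.
\end{xmpl}

\end{document}
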